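# Crossed Confounding and Canonical Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** General algorithms for sharp causal bounds, and the completeness of neural causal models, rest on one fact: if the observed variables are finite, the hidden confounders can be taken to be finite too. For relational data, where many objects share the same mechanisms, the existing neural guarantee assumes that no confounder is shared between objects. We determine how far this assumption can be relaxed.

We split relational diagrams into *hierarchical* and *crossed* ones by a polynomial-time test. Hierarchical diagrams have finite canonical models, and their compatibility, identification and sharp-bound problems are decidable. Every crossed diagram, even with binary variables, generates a strictly positive rational distribution that no finite-state or neural model reproduces. Sharp bounds from this distribution cannot be approximated by any algorithm, and compatibility is undecidable on a fixed finite set of variables. As a by-product, it is undecidable whether a distribution on graphs of a fixed size extends to an infinite exchangeable graph.

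## 1 Introduction

In 1923, Fisher and Mackenzie analyzed a trial in which several potato varieties were each grown under several fertilizers, and described the yield by one factor per variety and one per fertilizer [12]. Such factors are now called *crossed*, since each level of one meets many levels of the other. They contrast with *nested* factors, such as students within classes within schools. Both arrangements are common in machine learning: patients are nested in hospitals, while users are crossed with products.

When these factors are hidden confounders, a causal analysis must decide what values they can take. For independent units there is a satisfying answer. Every causal model with finite observed variables is equivalent to a *canonical* one whose confounders have a known, finite number of states [2, 24, 28]. Sharp bounds then become polynomial programs [9], and neural networks can represent every model that the diagram allows [27].

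Relational data break the argument behind this result. That argument treats one confounder at a time, using the fact that probabilities are linear in its law. When many confounders share a law, linearity is lost. Ejaz and Bareinboim [10] recently gave a complete neural method for relational identification, under the assumption that different objects are not confounded. This leaves a natural question open: *which patterns of confounding between objects admit canonical models?*

The answer is the old distinction between nested and crossed factors. Once a school's confounder is fixed, its classes decouple, and linearity returns one level at a time. With a user $i$ and a product $j$, the outcomes $Y_{ij}$ instead form an array whose statistics can impose equations on the hidden mechanism. We show that these equations can force an infinite computation, even when the observed distribution is a finite table of rational numbers.

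**Task setup.** We know which hidden variables each attribute reads, and the distributions of the attributes on some finite collections of objects. We ask whether a model explains these distributions, and what such models predict on another collection.

**Contributions.** We prove that one graphical condition governs finite-state representation, neural representation, semialgebraicity, compatibility and the computation of sharp bounds.

### A Family of Relational Inference Tasks

There are finitely many *types*, each with infinitely many *objects*. A **diagram** consists of finitely many symbols of two kinds.

- A *latent symbol* $U$ has a finite, possibly empty, multiset of types. It has a copy $U(s)$ for each set $s$ of objects with these types. We call $U(s)$ a *latent* and $s$ its *support*.
- An *observed symbol* $Y$ has a list of types, a finite alphabet with at least two values, and a list of pairs $(U,I)$, where $I$ is a set of positions whose types match $U$. It has a copy $Y(o_1,\dots,o_m)$ for each tuple of distinct objects of its types. This copy is a *variable*, and it *reads* the latents $U(\{o_i:i\in I\})$.

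A **skeleton** is a finite set of variables with an acyclic assignment of observed parents. For each variable, a known table turns its parents' values into an *input* in $\mathbb N$. The input may encode, for example, a tuple, a multiset or a count. Variables without parents have input $0$.

A **model** gives a law to each latent symbol, and a noise law and a measurable mechanism to each observed symbol. All latents and noises are independent. Each variable applies its symbol's mechanism to its input, the latents it reads and its own noise.

A model is *finite-state* if its latent laws have finite support. It is *neural* if all latents and noises are uniform on finite-dimensional cubes and, for each input, each mechanism is a finite feedforward network. We allow real weights and threshold, ReLU or real-analytic activations.

The latents and noise of a variable determine its *response*, the function from its possible inputs to its alphabet. An *event* on a skeleton is a set of response vectors. This covers observational, interventional and counterfactual events. We study three tasks.

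- **Compatibility.** Given distributions of all variables on finitely many *source* skeletons, does one model generate them?
- **Sharp bounds.** Over these models, what are the infimum and supremum of the probability of an event on a *target* skeleton?
- **Identification.** Do any two models with the same strictly positive source distributions agree on a given, possibly conditional, target probability?

Distributions given to an algorithm are complete tables of rational numbers.

**Challenges.**

1. Two confounders may interact only through a chain of other hidden variables. Such chains transmit only a restricted class of interactions.
2. A compatibility instance specifies every probability exactly. A reduction must produce all of them without knowing the outcome of the computation it encodes.

**Outline of contributions.**

A. We define crossed confounding and state the dichotomy (Section 3).

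B. We construct canonical models for all hierarchical diagrams (Section 4).

C. We prove the impossibility results for all crossed diagrams, and apply them to exchangeable graphs (Section 5).

All proofs are in the appendix.

## 2 Existing Literature on Canonical Models

**Models without shared mechanisms.** Finite response variables underlie the bounds of Balke and Pearl [2]. Rosset, Gisin and Wolfe [24] bounded latent cardinalities in general networks, and Zhang, Tian and Bareinboim [28] did so for counterfactual distributions. Our positive result applies their convexity argument in an order that respects sharing.

**Models with shared mechanisms.** The closest work is [10]. Its neural method assumes $\rho$-*Markovian* graphs, in which each attribute reads only its own object's latents. Treating relation instances as objects makes these a special case of our hierarchical diagrams. Weinstein and Blei [26] and Rabel and Runge [21] derive identification methods from nesting and from symmetry. Cotta et al. [5] use invariance of mechanisms under relabeling to equate the outcome laws of all pairs in an orbit. We use this lifting step to turn one pair of objects into an array.

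**Lifted inference.** For plates of distinct types, our forbidden pattern is essentially the one that obstructs tensor variable elimination [20]. A related hierarchy condition appears in probabilistic databases [6]. Those results concern the cost of inference in a known model, whereas ours concern the set of all models.

**Graph limits.** For a link that directly reads its two endpoints' latents, several negative facts are known. Finitely many subgraph densities can force infinitely complex models [18, 4], feasible densities need not form a semialgebraic set [22], and the validity of density inequalities is undecidable [15]. We borrow sums of squares of rooted densities from [18], the labeling of parts by degree from [13], and weighted disjoint unions from [11]. Varying a forced structure while holding densities fixed also appears in [14]. To our knowledge, undecidability for a completely specified rational distribution is new even for graphs.

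## 3 Crossed Confounding

Two latents are *adjacent* if some variable reads both.

**Definition 1 (Crossing).** A *crossing* consists of objects $a\ne b$ and a path of adjacent latents $\ell_0,\dots,\ell_k$ such that

- the support of $\ell_0$ contains $a$ but not $b$;
- the support of $\ell_k$ contains $b$ but not $a$;
- every other support on the path contains both.

A diagram is *crossed* if it has a crossing, and *hierarchical* otherwise.

A score that reads $U(\{\text{school}\})$ and $W(\{\text{school},\text{class}\})$ gives a hierarchical diagram. A rating that reads $U(\{\text{user}\})$ and $V(\{\text{item}\})$ gives a crossed one. Crossings can also be indirect: a click may read the user's latent, a purchase the item's latent, and both a latent of the pair. The next result lists the possibilities.

**Proposition 1 (Normal form).** *A diagram is crossed if and only if one of the following holds. These conditions can be tested in polynomial time.*

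i. *Some variable reads two latents with incomparable supports.*

ii. *Some variable reads latents with supports $s\subsetneq s'$, and an object of $s$ has the same type as an object of $s'\setminus s$.*

iii. *Neither (i) nor (ii) holds, and there are types $\alpha,\beta$ and latent symbols $U_0,\dots,U_k$ with the following properties. Consecutive symbols are read by a common observed symbol, $U_0$ has $\alpha$ but not $\beta$, $U_k$ has $\beta$ but not $\alpha$, and the others have both.*

We can now state the main result.

**Theorem 1 (The dichotomy).** *For every diagram, the following are equivalent.*

i. *The diagram is hierarchical.*

ii. *On every skeleton, every compatible distribution has a finite-state model.*

iii. *On every skeleton, every compatible distribution has a neural model.*

iv. *On every skeleton, the compatible distributions form a semialgebraic set.*

v. *Compatibility is decidable.*

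vi. *Some algorithm, given compatible source distributions and a target event, returns the sharp upper bound to within $1/3$.*

Theorem 2 below shows that (i) implies the other statements. Theorem 3 shows that each of them fails when (i) does.

## 4 Canonical Models for Hierarchical Diagrams

**Theorem 2 (Finite canonical models).** *Fix a hierarchical diagram. For a finite list of skeletons, let $m$ be their total number of response vectors times the total number of latents they read. There is a computable $N\le(m+1)^{O(1)}$, with exponent depending only on the diagram, such that:*

i. *In any model, the latent laws can be replaced by laws on at most $N$ points without changing the probability of any event on these skeletons. The mechanisms are unchanged.*

ii. *Some neural model gives the same probabilities.*

iii. *The attainable tuples of response laws form a compact semialgebraic set with a computable description. Hence compatibility and identification are decidable, and sharp bounds from rational data are computable algebraic numbers.*

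The proof (Appendix B) treats latent symbols in order of support size. After conditioning on the earlier symbols, no connected component contains two copies of the current one. Observed parents play no role, so arbitrary acyclic interference between objects is allowed.

## 5 Limits of Inference in Crossed Diagrams

### 5.1 One crossing rules out canonical models and general algorithms

**Theorem 3 (Consequences of a crossing).** *For every crossed diagram there are a skeleton $\Sigma$ and a compatible, strictly positive, rational distribution $P^\star$ on $\Sigma$ such that:*

i. *No finite-state model and no neural model generates $P^\star$.*

ii. *The compatible distributions on $\Sigma$ do not form a semialgebraic set.*

iii. *It is undecidable whether a strictly positive rational distribution on $\Sigma$ is compatible.*

iv. *Given a target skeleton and an observational event, no algorithm distinguishes whether the sharp upper bound from $P^\star$ is at least $0.99$ or at most $0.01$.*

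The proof (Appendix C) first uses the crossing to realize a class of positive semidefinite kernels. It then writes a run of a counter machine into such a kernel, with geometrically decreasing masses. A single observable equation says that every configuration present has a successor present.

The main step is to make the observed distribution independent of the run's unknown tail. The moments of all infinite runs span a finite-dimensional space. This space has a rational basis, because deleting the first step of a run changes its moments by a rational amount. Finitely many additional runs can then cancel any small tail exactly, leaving a rational distribution computed from the first few steps.

### 5.2 Extendability of exchangeable graphs is undecidable

A distribution on $N$-node graphs is *extendable* if it is the marginal of an infinite exchangeable random graph. Extendable distributions are studied and characterized in [17, 16]. No such characterization can be made into a decision procedure.

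**Corollary 1.** *There is a fixed $N$ for which extendability of a strictly positive rational distribution on $N$-node graphs is undecidable. It is also undecidable whether such a distribution is generated by a single graphon.*

## 6 Conclusions

Sharing confounders between objects does not by itself prevent canonical models. They exist whenever the sharing is hierarchical, which extends the representation guarantee behind relational neural identification beyond the $\rho$-Markovian case. A single crossing removes that guarantee, along with any general algorithm for sharp bounds. Methods for links, ratings and other crossed data must therefore restrict the problem or relax exactness.

## A Crossed Confounding

### A.1 Proof of Proposition 1

Condition (i) gives a crossing with $k=1$.

Under (ii), let a variable $Y_1$ read $\ell_0,\ell_1$ with supports $s\subsetneq s'$, and let $a\in s$ and $b\in s'\setminus s$ have the same type. Exchanging $a$ and $b$ fixes $\ell_1$, sends $\ell_0$ to a latent $\ell_2$, and sends $Y_1$ to a different copy $Y_2$ of its symbol. This is a crossing with $k=2$. The variables $Y_1,Y_2$ read $(\ell_0,\ell_1)$ and $(\ell_2,\ell_1)$ in the same argument positions.

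Suppose neither condition holds. Then adjacent supports are nested, and

$$\text{adjacent supports that both contain a type contain the same objects of that type.}\tag{1}$$

Given a crossing, let $\alpha,\beta$ be the types of $a,b$. By (1), $\ell_0$ has no object of type $\beta$ and $\ell_k$ has none of type $\alpha$. Its symbols therefore satisfy (iii).

Conversely, take a shortest sequence as in (iii). Nestedness gives $k\ge2$. Its latent symbols are distinct, and so are its connecting observed symbols, since any repetition gives a shortcut. Choose a copy $\ell_1$ of $U_1$, and objects $a,b$ of types $\alpha,\beta$ in its support. Extend in both directions, each time choosing a copy of the connecting observed symbol that reads the current latent. By (1), the result is a crossing.

Conditions (i) and (ii) are checked on the lists $(U,I)$. Condition (iii) takes one graph search per pair of types. ∎

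### A.2 Least supports

**Lemma 1.** *In a hierarchical diagram, every finite connected set of latents has a member whose support is contained in all the others.*

*Proof.* Choose $\ell$ with inclusion-minimal support. Suppose an object $a$ of this support is missing from another member. Follow a path from $\ell$ towards that member, stopping at the first latent $\ell'$ without $a$. By minimality, $\ell'$ contains an object $b$ that $\ell$ lacks. The part of the path from the last latent without $b$ to $\ell'$ is a crossing. ∎

## B Canonical Models for Hierarchical Diagrams

### B.1 Proof of Theorem 2

We use Richter's theorem [23]: for any probability measure and $j$ integrable functions, some probability measure on at most $j+1$ points gives them the same integrals.

**i.** Order the latent symbols $U_1,\dots,U_r$ by nondecreasing support size. Let $w$ be the largest support size and put $\kappa=r2^w$. Suppose the laws of $U_1,\dots,U_{i-1}$ already have at most $N_{i-1}$ points each, where $N_0=1$.

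Fix a skeleton and a response vector, and condition on all copies of these earlier symbols. Given all latents, the responses are independent. The conditional probability is thus a constant times a product of integrals, one for each connected component of the remaining latents read by the skeleton.

Consider a component containing $U_i(s)$. Its least support is contained in $s$ by Lemma 1, and has size at least $|s|$ by our ordering. It therefore equals $s$, so the component has no other copy of $U_i$. Its factor has the form $\int\psi\,d\mu_i$, where $\mu_i$ is the law of $U_i$ and $\psi$ is bounded and does not depend on $\mu_i$.

Now add to this component an earlier latent $\ell$ adjacent to it. By Lemma 1, the support of $\ell$ is contained in $s$ or contains $s$. It has size at most $|s|$, so it is contained in $s$. Hence $\psi$ depends on at most $\kappa$ earlier latents.

Over all skeletons, response vectors, components and conditioning values, there are at most $mN_{i-1}^{\kappa}$ such functions $\psi$. Replace $\mu_i$ by a law on at most $N_i=1+mN_{i-1}^{\kappa}$ points that preserves their integrals. Every factor, and hence every response law, is unchanged. Take $N=N_r$.

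**ii.** Only finitely many inputs occur in the skeletons. A finite-state model is therefore described by its latent probabilities and, for each observed symbol and tuple of latent values, a law on a finite set of responses. Threshold units can sample these laws from uniform variables and evaluate the resulting finite tables.

**iii.** These parameters range over a product of simplices, and each choice defines a model. The response laws are explicit polynomials in them. Quantifier elimination over the reals [25] gives all the claims. ∎

## C Limits of Inference in Crossed Diagrams

### C.1 Arrays and kernels

Fix a crossing of one of the three forms constructed in Appendix A.1. Let $Y_r$ be its variable reading $\ell_{r-1}$ and $\ell_r$, for $1\le r\le k$. Each $Y_r$ has both $a$ and $b$ among its objects.

Take new objects $a_1,a_2,\dots$ and $b_1,b_2,\dots$ of the corresponding types. Let $Y_r^{ij}$ result from replacing $a,b$ by $a_i,b_j$. The skeleton $\Sigma_n$ consists of these variables for $i,j\le n$, with no observed parents. Split each alphabet into two nonempty parts, called *signs* $\pm1$. Let $Z_{ij}$ be the product of the signs of $Y_1^{ij},\dots,Y_k^{ij}$.

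Group the latents that are read according to the new objects in their support: $g$ for none, $u_i$ for $a_i$ alone, $v_j$ for $b_j$ alone, and $\xi_{ij}$ for both. Include the noises in $\xi_{ij}$. In any model these groups are independent, groups of the same kind are identically distributed, and $Z_{ij}$ is a fixed function of $(g,u_i,v_j,\xi_{ij})$. Define

$$K_g(u,v)=2^k\,\mathbb E[Z_{11}\mid g,\ u_1=u,\ v_1=v].$$

A *kernel* is a measurable function $K$ with $|K|\le2^k$ on the product of two probability spaces, the rows and the columns. For a finite simple bipartite graph $F$, its *density* $\tau(F,K)$ is the integral of $\prod_{ij\in F}K(u_i,v_j)$. Conditional independence gives

$$\mathbb E\Big[\prod_{ij\in F}2^kZ_{ij}\ \Big|\ g\Big]=\tau(F,K_g).\tag{2}$$

A *test* is a polynomial in densities with rational coefficients. Products of densities are densities of disjoint unions. So for each test $\Theta$, equation (2) gives a computable rational statistic $T$ on a large enough $\Sigma_n$ with $\mathbb E[T\mid g]=\Theta(K_g)$. We write $\Theta[P]=\mathbb E_P T$, which is linear in $P$.

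A *row function* is a rational linear combination of densities in which one row vertex is left unintegrated. Column functions are defined in the same way. Both classes are closed under products, and their integrals are tests. A *pair function* is a finite sum of terms $\phi(u)\psi(v)$ and $K(u,v)\phi(u)\psi(v)$, with $\phi$ a row function and $\psi$ a column function. For a pair function $G$, the integral $\int G(u,v)\,dv$ is a row function, and

$$\Box(G)=\iint\Big(\int G(u,v)G(u',v)\,dv\Big)^2du\,du'$$

is a test, since its expansion has no repeated edge. It is the squared Hilbert–Schmidt norm of $GG^*$, so it vanishes exactly when $G=0$ almost everywhere.

**Lemma 2 (Realization).** *Let $\Omega$ be a countable probability space. Take countably many features $f_w:\Omega\to[-1,1]$ with weights $\pi_w\ge0$, where $\sum_w\pi_w\le1$. Put*

$$K(u,v)=\sum_w\pi_w^k\,f_w(u)f_w(v).$$

*Some model has $K_g=K$. Its distribution on $\Sigma_n$ is strictly positive, and is a fixed rational linear function of the densities $\tau(F,K)$, $F\subseteq[n]\times[n]$.*

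*Proof.* Give the symbols of $\ell_0,\ell_k$ the law of $\Omega$, and write $u,v$ for these two latents. Latent symbols not on the crossing are constant. Each mechanism draws a sign with a prescribed mean, then a uniform value of that sign. If $k=1$, use the mean $K(u,v)/2$.

If $k\ge2$, let each interior latent $\ell_r$ be a pair $(w_r,\sigma_r)$. Here $w_r$ has law $\pi$, with any leftover mass on a zero feature, and $\sigma_r$ is an independent fair sign. The means for $Y_1$, for $Y_r$ with $1<r<k$, and for $Y_k$ are

$$\tfrac12\sigma_1\sqrt{\pi_{w_1}}f_{w_1}(u),\qquad
\tfrac12\sigma_{r-1}\sigma_r\mathbf 1[w_{r-1}=w_r],\qquad
\tfrac12\sigma_{k-1}\sqrt{\pi_{w_{k-1}}}f_{w_{k-1}}(v).$$

This respects sharing. In form (ii) the two variables receive the same mechanism, and in form (iii) all symbols are distinct.

Given $u,v$, the product of all $k$ signs has mean $2^{-k}K(u,v)$. Every nonempty proper subproduct has mean zero, because some $\sigma_r$ occurs in it exactly once. So, for every $k\ge1$, a sign vector with product $z$ has conditional probability $2^{-k}(1+2^{-k}zK(u,v))>0$. Different cells $(i,j)$ are independent given the rows and columns. Multiply over cells and integrate. ∎

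### C.2 Writing runs of a machine into a kernel

A two-counter machine has three kinds of instructions: halt; increment a counter and jump; and test a counter, jumping to one state if it is zero and otherwise decrementing it and jumping to another. There is such a machine, with a state $q_1$, for which halting from $(q_1,t,0)$ is undecidable as a function of $t\in\mathbb N$ [19].

Add a state $q_0$, never jumped to, that tests the second counter and moves to $q_1$ in either case. Put $c_t=(q_0,t,0)$. Write $c^+$ for the successor of a configuration $c$, and call $c$ *immortal* if the machine never halts from it.

Identify the $\nu$ states with $1/\nu,2/\nu,\dots,1$. The *code* of $c=(q,n_1,n_2)$ at scale $h\in(0,1]$ is

$$x(c,h)=(h,q,e_1,e_2,z)\in[0,1]^5,\qquad e_j=2^{-n_j}.$$

Here $z=1/(2(1-e_j))$ if $q$ tests a nonzero counter $j$, and $z=0$ otherwise.

Each branch of a non-halting instruction on counter $j$ gives equations in $(x,x')\in\mathbb R^5\times\mathbb R^5$. They fix $q$ and $q'$, keep the other counter's coordinate unchanged, and require

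- $2e_j'=e_j$ for an increment;
- $e_j=e_j'=1$ for a zero branch;
- $e_j'=2e_j$ and $2z(1-e_j)=1$ for a decrement.

Let $R_\beta$ be the sum of the squared residuals of the equations of branch $\beta$, and define

$$R(x,x')=(2h'-h)^2+\prod_\beta R_\beta(x,x').$$

Thus $R=0$ exactly when $h'=h/2$ and the equations of some branch hold. In particular, $R(x(c,h),x(c^+,h/2))=0$.

For immortal $c$, the *run* $(c,\lambda)$ is a sequence of points $\omega_0,\omega_1,\dots$. Point $\omega_i$ has mass $h_i=\lambda2^{-i}$. Its *label* $x(\omega_i)$ is the code, at scale $h_i$, of the configuration reached after $i$ steps.

Given finitely many disjoint runs of total mass less than $1/4$, form a probability space by adding seven points: *anchors* $*_1,\dots,*_5$ of mass $1/20$ each, an anchor $*_6$ of mass $1/2$, and a *filler* with the remaining mass. Define the following features, which vanish wherever unspecified.

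- Each run point $\omega_i$ has a *local* feature of weight $h_i$, equal to $1/2$ at $\omega_i$ and $-1$ at $\omega_{i+1}$.
- For $1\le s\le5$, the feature $\varphi_s$ has weight $1/12$. It equals the label coordinate $x_s$ on run points, $1$ at $*_s$, and $-2\big(\tfrac1{20}+\int_{\rm runs}x_s\big)$ at $*_6$.
- The feature $\varphi_0$ has weight $1/12$ and equals $s/6$ at $*_s$.

These satisfy the hypotheses of Lemma 2. We call the resulting kernel a *run kernel*. With $\gamma=12^{-k}$, it is

$$K(u,v)=\gamma\sum_{s=0}^5\varphi_s(u)\varphi_s(v)+L(u,v),\tag{3}$$

where $L$ comes from the local features. We have $|L|\le1$, and $L$ vanishes unless its arguments are equal or consecutive points of one run. Moreover, $L(\omega_i,\omega_{i+1})=-h_i^k/2$. Every feature has mean zero except $\varphi_0$, whose mean is $5/8$.

### C.3 A test that forces infinite runs

The following definitions apply to an arbitrary kernel $K$. Let $d(u)=\int K(u,v)\,dv$ and $d'(v)=\int K(u,v)\,du$. Let $\chi_0,\dots,\chi_6$ be the Lagrange polynomials for the points $5\gamma s/48$, $s=0,\dots,6$. Define row functions

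$$X_s(u)=\frac{20}{\gamma}\,\chi_0(d(u))\int K(u,v)\,\chi_s(d'(v))\,dv\qquad(1\le s\le5),$$

and define column functions $X'_s$ symmetrically. Write $H=X_1$ and $H'=X_1'$. Fix an integer $C\ge1$ that bounds all $|X_s|$ and $|X'_s|$ for all kernels. Define the pair functions

$$J=\chi_0(d)\chi_0(d')K-\gamma\sum_{s=1}^5X_sX'_s,\qquad S=J\,(H-H')(2H-H'),$$

and the test

$$\Psi_0(K)=\int\Big(\int S\,dv+\tfrac3{16}H^{k+3}\Big)^2du+\Box\big(S\cdot R(X,X')\big).$$

Finally, put $\Psi(K)=\Psi_0(K)+\Psi_0(K^{\mathsf T})\ge0$.

Call a vector $(h,\tilde q,e_1,e_2,z)$ *near* the configuration $(q,n_1,n_2)$ if

$$h\ne0,\qquad|\tilde q-q|<1/\nu,\qquad|2^{n_j}e_j-1|<1/(2C)\quad(j=1,2).$$

**Lemma 3 (Forcing).**

i. *In a run kernel, $X$ equals the label on run points and is zero elsewhere, and $\Psi=0$.*

ii. *If $\Psi(K)=0$ and $\int H^2>0$, then $H$ has infinitely many level sets of positive measure.*

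iii. *If $\Psi(K)=0$ and the machine halts from $c$, then the rows $u$ with $X(u)$ near $c$ form a null set.*

*Proof.* **i.** By (3), $d=\frac58\gamma\varphi_0$. Hence $\chi_s(d)$ is the indicator of $*_s$ for $s\ge1$, and $\chi_0(d)$ is the indicator of the non-anchors. For a run point $u$ and $s\le5$ we have $K(u,*_s)=\gamma x_s(u)$, while $K$ vanishes at the filler. This proves the claim about $X$, and gives $J=L$.

The two factors multiplying $J$ in $S$ remove the diagonal and the predecessor. So $S(\omega_i,v)$ is nonzero only at $v=\omega_{i+1}$, where $R$ vanishes. Also,

$$\int S(\omega_i,v)\,dv=-\frac{h_i^k}{2}\cdot\frac{h_i}{2}\cdot\frac{3h_i}{2}\cdot\frac{h_i}{2}=-\frac3{16}h_i^{k+3}.$$

On all other rows, $S=H=0$. Since $K$ is symmetric, $\Psi=0$.

**ii.** Suppose $\Psi(K)=0$. For almost every row $u$ with $H(u)\neq0$, we have $\int S(u,v)\,dv\ne0$, while $S\cdot R=0$ for almost every $v$. Thus a positive-measure set of columns satisfies $R(X(u),X'(v))=0$. The same holds with rows and columns exchanged.

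From almost every row with $H\ne0$ we can therefore alternate between rows and columns forever, avoiding the exceptional null sets. This gives vectors $x^0=X(u),x^1,x^2,\ldots$ in $[-C,C]^5$ with $R(x^i,x^{i+1})=0$. Each step halves the first coordinate and chooses from a set of positive measure. So the level set $\{H=4^{-i}H(u)\}$ has positive measure for every $i\ge1$.

**iii.** Suppose the first vector $x^0$ of such a sequence is near $c$. Its state coordinate must equal a state exactly, which is then the state of $c$. In particular, that state does not halt.

Suppose it tests counter $j$. If $n_j>0$, then $e_j<3/4$, which excludes the zero branch. If $n_j=0$, then $|2z(1-e_j)|<1$, which excludes the decrement. So in every case the branch taken is the machine's own. It preserves both products $2^{n_j}e_j$, and hence $x^1$ is near $c^+$. By induction, $c$ is immortal. ∎

### C.4 Cancelling the tail of a run

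Let $\chi_*$ be a rational polynomial equal to $1$ at $q_0$, and to $0$ at $0$ and at every other state. Fix $n$ so large that $\Sigma=\Sigma_n$ carries statistics for the tests

$$\Psi,\qquad\int H^2,\qquad\int\chi_*(X_2)^2X_s^{\,e}\quad(1\le s\le5,\ 0\le e\le2).$$

Put $D=2n$. Consider a nonempty connected simple graph $F$ with vertices in $[D]$, together with a monomial $m_i$ of degree at most $D$ in five variables for each vertex $i$. The corresponding *moment* of a collection of runs is

$$\sum_{(u_i)}\ \prod_{i\in V(F)}\operatorname{mass}(u_i)\,m_i(x(u_i))\prod_{ij\in E(F)}L(u_i,u_j),$$

where each $u_i$ ranges over the run points. These finitely many moments form a vector $M\in\mathbb R^p$. Since each $F$ is connected, $M$ is additive over runs.

**Lemma 4 (Moments determine the data).** *For each simple graph on at most $D$ vertices, its density in a run kernel is a fixed rational polynomial in $M$. Hence the model of Lemma 2 has distribution $\Pi(M)$ on $\Sigma$, for a fixed rational polynomial map $\Pi$.*

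*Proof.* Split the range of each vertex into the run points, the six anchors and the filler. The filler's mass and the values $\varphi_s(*_6)$ are affine in $M$. Expand each edge using (3). In each term, the sum over the run vertices factors over the connected components of the $L$-edges, including isolated vertices. Each factor is a moment, because each vertex receives at most $D-1$ label coordinates. ∎

Write $M(c,\lambda)$ for the moment vector of one run, and put $\bar\lambda=1/(8(p+1))$. Any $p+1$ runs with parameters below $\bar\lambda$ have total mass below $1/4$. We need two facts for $0<\lambda<\bar\lambda$.

First, each coordinate of $M(c,\lambda)$ is a constant times a positive integer power of $\lambda$, since the masses, the scale coordinate and $L$ are homogeneous in $\lambda$. The run has mass $2\lambda$, so

$$\|M(c,\lambda)\|_\infty\le2\lambda.\tag{4}$$

Second, consider the difference

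$$\Delta(c,\lambda)=M(c,\lambda)-M(c^+,\lambda/2).\tag{5}$$

Identify the second run with $\omega_1,\omega_2,\dots$. All terms that avoid $\omega_0$ and $\omega_1$ cancel. By connectivity, the remaining nonzero terms involve only $\omega_0,\dots,\omega_D$. So $\Delta(c,\lambda)$ is a polynomial in $\lambda$ with rational coefficients, computable from the first $D$ steps of the machine.

A *decoy* is a run $(c,\lambda)$ with $\lambda<\bar\lambda$ whose initial state is not $q_0$. Decoys never visit $q_0$. Let $V\subseteq\mathbb R^p$ be the span of the moment vectors of all decoys. It is nonzero, because some $c_t^+$ is immortal.

**Lemma 5 (Cancellation).** *There are a rational vector $m^\star\in V$ and $\delta>0$ such that every $m\in V$ with $\|m-m^\star\|_\infty<\delta$ is the moment vector of a nonempty collection of at most $p$ decoys.*

*Proof.* For a decoy, (5) shows that $\Delta(c,\lambda)\in V$ for all $\lambda\in(0,\bar\lambda)$. So the rational coefficient vectors of this polynomial lie in $V$. Let $c^{(i)}$ be the configuration after $i$ steps. By (4) and telescoping,

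$$M(c,\lambda)=\sum_{i\ge0}\Delta(c^{(i)},\lambda2^{-i}).$$

Subspaces of $\mathbb R^p$ are closed, so these coefficient vectors, over all decoys, span $V$. Rational points are therefore dense in $V$.

The derivatives $\partial_\lambda M(c,\lambda)$ of decoys lie in $V$. They span it, because $M(c,\lambda)$ is the integral of its derivative from $0$ to $\lambda$. Choose decoys $(c_1',\lambda_1),\dots,(c_e',\lambda_e)$ whose derivatives form a basis, so that $1\le e\le p$. The map

$$(\lambda_1',\dots,\lambda_e')\longmapsto\sum_{i=1}^eM(c_i',\lambda_i')\in V$$

has invertible differential at $(\lambda_1,\dots,\lambda_e)$. By the inverse function theorem, the image of $(0,\bar\lambda)^e$ contains a nonempty open subset of $V$. Choose a ball with rational center inside it. ∎

### C.5 Proof of Theorem 3

Fix a rational $\lambda_0$ with $0<\lambda_0<\min(\bar\lambda,\delta/2)$. The vector $m^\star$ and the number $\lambda_0$ do not depend on the machine's input $t$. They are finitely many rational constants, which we build into the reductions below.

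Let $P^\star=\Pi(m^\star)$. By Lemmas 2–5, it is rational, strictly positive and compatible, with $\Psi[P^\star]=0$ and $(\int H^2)[P^\star]>0$. Since $\Psi\ge0$, every model generating a distribution $P$ with $\Psi[P]=0$ has $\Psi(K_g)=0$ for almost every $g$.

**i.** In any model generating $P^\star$, some value of $g$ satisfies both $\Psi(K_g)=0$ and $\int H^2>0$. By Lemma 3(ii), $H$ then has infinitely many level sets of positive measure. This is impossible in a finite-state model.

For neural models we use two published facts. The fiber volumes of a bounded globally subanalytic set form a function definable in $\mathbb R_{\rm an,exp}$ [3], and this structure is o-minimal [8].

On a cube, all preactivations of a network are bounded, so its analytic activations are used only on compact intervals. Its graph is therefore globally subanalytic. For fixed $g$, the rooted version of (2) expresses $H(u)$ as the conditional mean of a statistic of a finite array. This is a linear combination of fiber volumes, so $H$ is definable.

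A definable set of positive measure has nonempty interior. The values whose level sets have nonempty interior form a countable definable subset of $\mathbb R$, which is finite by o-minimality. This is a contradiction.

**The tests for parts ii and iii.** For $\eta\in\mathbb R$, put $x_\eta=(\lambda_0,q_0,\eta,1,0)$, so that $x_{2^{-t}}=x(c_t,\lambda_0)$. Define

$$A=\int\chi_*(X_2)^2,\qquad B_\eta=\int\chi_*(X_2)^2\,\|X-x_\eta\|_2^2.$$

By the choice of $n$, the quantity $B_\eta[P]$ is a polynomial in $\eta$ whose coefficients are rational linear functions of $P$. Say that $P$ *passes at* $\eta$ if

$$\Psi[P]=0,\qquad A[P]>0,\qquad B_\eta[P]=0.$$

*Claim 1. If a compatible $P$ passes at $2^{-t}$, then $c_t$ is immortal.*

In a model generating $P$, some $g$ has $\Psi(K_g)=B_{2^{-t}}(K_g)=0$ and $A(K_g)>0$. A positive-measure set of rows then has $X=x(c_t,\lambda_0)$. Apply Lemma 3(iii).

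*Claim 2. If $c_t$ is immortal, then $P_t=\Pi\big(m^\star+\Delta(c_t,\lambda_0)\big)$ is compatible, strictly positive, and passes at $2^{-t}$.*

The tail $M(c_t^+,\lambda_0/2)$ lies in $V$ and has norm below $\delta$ by (4). Lemma 5 gives decoys with moment vector $m^\star-M(c_t^+,\lambda_0/2)$. Adding the run $(c_t,\lambda_0)$ gives the total $m^\star+\Delta(c_t,\lambda_0)$. By Lemmas 2 and 4, $P_t$ is compatible and strictly positive. The only point in state $q_0$ is the first point of the added run, so Lemma 3(i) gives $\Psi=0$, $A=\lambda_0$ and $B_{2^{-t}}=0$.

**ii.** Suppose the compatible distributions form a semialgebraic set. By projection, so does the set of $\eta$ at which some compatible distribution passes. This set is a finite union of points and intervals, so it contains $2^{-t}$ for finitely or cofinitely many $t$. By the two claims, these are exactly the $t$ with $c_t$ immortal. That set is undecidable, a contradiction.

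**iii.** Given $t$, simulate $D+1$ steps from $c_t$. If the machine has not halted, evaluate the finite formula for $\Delta(c_t,\lambda_0)$ and compute the rational vector $P_t$. Check whether it is a strictly positive distribution that passes at $2^{-t}$. If it is not, the machine halts, by Claim 2. If it is, the two claims show that $P_t$ is compatible exactly when $c_t$ is immortal. A compatibility algorithm would thus decide halting.

**iv.** Given $t$, put $y_t=x(c_t^+,\lambda_0)$. Every vector in the open Euclidean ball around $y_t$ of radius

$$\min\{\lambda_0,\ 1/\nu,\ 2^{-t}/(2C)\}$$

is near $c_t^+$. The polynomial

$$b_t(x)=\Big(1-\frac{\|x-y_t\|_2^2}{20C^2}\Big)^{j}$$

takes values in $[0,1]$ on $[-C,C]^5$ and equals $1$ at $y_t$. Compute $j$ so that $b_t\le\lambda_0/2$ on the part of this cube outside the ball. Let $\Theta_t$ be the test $\int b_t(X(u))\,du$.

If $c_t$ halts, Lemma 3(iii) gives $\Theta_t(K_g)\le\lambda_0/2$ almost surely, in every model generating $P^\star$.

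If $c_t$ is immortal, then $M(c_t^+,\lambda_0)$ lies in $V$ and has norm below $\delta$. Combine the run $(c_t^+,\lambda_0)$ with decoys of moment vector $m^\star-M(c_t^+,\lambda_0)$. The resulting model generates $P^\star$. It has a point of mass $\lambda_0$ labeled $y_t$, so $\Theta_t\ge\lambda_0$.

Compute a statistic $T$ with $\mathbb E[T\mid g]=\Theta_t(K_g)$. In a larger array, evaluate $T$ on blocks with disjoint rows and disjoint columns. Given $g$, these values are independent and identically distributed, with a known range. Let the target event be that their average exceeds $3\lambda_0/4$.

By Chebyshev's inequality, a computable number of blocks makes the probability of this event at most $0.01$ in every model of the halting case. It is at least $0.99$ in the model constructed for the immortal case. Distinguishing the two would decide halting. ∎

### C.6 Proof of Corollary 1

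Use the construction with $k=1$, and take $N=D=2n$. A run kernel $K$ is symmetric, so $W=\frac12+\frac14K$ is a graphon with values in $[\frac14,\frac34]$. Lemma 4 covers all simple graphs on $N$ vertices. The law of the $W$-random graph on $N$ nodes is therefore $\Pi'(M)$, for a fixed rational polynomial map $\Pi'$.

For any distribution on $N$-node graphs, let $Z_{ij}=\pm1$ record whether nodes $i$ and $n+j$ are adjacent, and evaluate tests on this array. Claim 2 holds with $\Pi'$ in place of $\Pi$, and produces a single graphon.

By the Aldous–Hoover theorem [1, 7], every infinite exchangeable graph is a mixture of graphon-generated graphs. Equation (2) then holds with $g$ the mixing variable, so Claim 1 holds for every extendable distribution. The reduction for Theorem 3(iii) proves both statements. ∎

## D Limitations and Possible Extensions

In our diagrams, each variable reads a fixed number of latents, and latents are indexed by unordered sets of objects. Mechanisms that aggregate an unbounded multiset of latents, which [10] permits, are not classified. The dichotomy also ranges over all skeletons, so a crossed diagram may remain tractable on a restricted family of them. We do not claim that identification itself is undecidable for every crossed diagram.

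The negative results concern exact agreement with the source distribution. They do not exclude methods that allow an error in the fit, or that return valid but non-sharp bounds. Finally, $m^\star$ is obtained non-constructively and we have not optimized the size of $\Sigma$. Finding the smallest graph size at which extendability is undecidable remains open.
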